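\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{A Sharp Smoothness Threshold for KKT Limits of $H^1$-Regularized Continuous-Time Programs under the Mangasarian--Fromovitz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In continuous-time programming, the asymptotic Karush--Kuhn--Tucker (AKKT) conditions require the gradient of the Lagrangian to tend to zero against every bounded measurable test function. We study how far this requirement can be relaxed. KKT solutions of the problem regularized by $\frac{\eta}{2}\int|\dot x|^2$ satisfy it for smooth test functions, and we determine how smooth the constraints must be for their limits as $\eta\to0$ to be stationary. Suppose that the constraints are jointly $C^1$ in state and time and satisfy the Mangasarian--Fromovitz condition, and that the derivative of the equality constraints has a concave modulus of continuity $\omega$. If $\int_0^1\omega(s)^2s^{-2}\dif s<\infty$, then every almost everywhere limit, taken within a tube on which the objective gradient is integrably bounded, satisfies the KKT equations with integrable multipliers. If the integral diverges, we construct a problem in $\R^3$, with a linear objective and linearly independent constraint gradients, in which strict local minimizers of the regularized problems satisfy their KKT systems and converge in $C^1$ to a point that is not KKT. Thus every H\"older exponent above $1/2$ suffices, and the exponent $1/2$ does not.
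\end{abstract}

\section{Introduction}

Continuous-time programming goes back to Bellman's bottleneck problems \cite{Bellman}. In the form considered here, an integral is minimized over bounded measurable functions subject to equality and inequality constraints at almost every time. Karush--Kuhn--Tucker (KKT) conditions are available under analogues of the classical constraint qualifications; see, for instance, \cite{MO}.

Sequential optimality conditions describe the limits of approximately stationary points. The asymptotic KKT (AKKT) conditions were studied in finite dimensions in \cite{AHM}, and the weakest constraint qualification under which they imply the KKT conditions was identified in \cite{AMRS}. The theory was extended to Banach spaces in \cite{BKMW} and to optimal control in \cite{MO26}. For continuous-time programs, do Monte, Moreira and de Oliveira \cite{MMO1} introduced pointwise AKKT (pw-AKKT) solutions. In \cite{MMO2}, the same authors introduced AKKT-regularity and showed that it is the weakest condition under which pw-AKKT solutions are KKT solutions. They also proposed sufficient criteria involving bounded multipliers, full rank and metric regularity. They require only one continuous derivative of the data.

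Since that constraint qualification is minimal, the room for improvement lies in the class of admissible sequences. In \cite{MMO1,MMO2}, the gradient of the Lagrangian must tend to zero against every test function in $L^\infty$. This is not automatic for a basic approximation scheme. If one suppresses chattering by adding $\frac\eta2\int|\dot x|^2$ to the objective, the gradient of the Lagrangian at a stationary point equals $\eta\ddot x$. Along bounded sequences it tends to zero against smooth functions as $\eta\to0$, but it comes with no evident bound in $L^1$. We ask whether the limits are still KKT solutions, and prove three results.

First, smooth test functions alone give almost nothing. For autonomous equality constraints and a constant feasible solution, they yield the KKT conditions for all linear objectives only if the constraints are invariant under all tangent translations near that solution (Proposition~\ref{flat}). A positive answer must therefore use the regularized equation itself.

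Second, one continuous derivative is not enough even then. Let $\omega$ be a concave modulus of continuity that violates
\begin{equation}\label{D}
\int_0^1\frac{\omega(s)^2}{s^2}\dif s<\infty. \tag{D}
\end{equation}
We construct a problem with a linear objective and two autonomous constraints whose gradients have modulus $\omega$ and satisfy the determinant condition of \cite[Theorem 4.2]{MMO2} everywhere. Its regularizations have KKT solutions that are strict local minimizers and converge in $C^1$ to a point that is not KKT (Theorem~\ref{neg}).

Third, this example is optimal. Suppose that the constraints are jointly $C^1$ in state and time and satisfy the Mangasarian--Fromovitz condition, and that the derivative of the equality constraints has a modulus satisfying \eqref{D}. Then limits of regularized KKT solutions, in the sense of convergence used in \cite{MMO2}, satisfy the KKT equations with integrable multipliers (Theorem~\ref{pos}). No uniform bound on the approximating multipliers or velocities is assumed.

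The mechanism is parallel transport on the constraint surface, and several ingredients are borrowed. The role of the exponent $1/2$ for parallel transport goes back to Borisov \cite{Borisov}. De Lellis and Inauen \cite{DI} proved that it is critical for the Levi-Civita connection of $C^{1,\alpha}$ isometric embeddings, with counterexamples for $\alpha<1/2$ in high codimension. Our Lemma~\ref{sew} is an estimate of Young's type \cite{Young}, proved by the dyadic argument of the sewing lemma \cite{FPM}. Producing a drift by small fast loops is a classical device of nonholonomic control \cite{SL}, and the averaging in Proposition~\ref{flat} is akin to the convexification of normal cones in \cite{MW}. To our knowledge, the two theorems and the exact criterion \eqref{D} for KKT limits are new.

Section~\ref{prelim} fixes the setting. Section~\ref{counter} contains the counterexamples, and Section~\ref{suff} proves the matching sufficient criterion. The last section gives conclusions.

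\section{Preliminaries}\label{prelim}

We consider the problem
$$
\begin{array}{ll}
\text{minimize} & P(x)=\displaystyle\int_0^T\phi(x(t),t)\dif t\\[1mm]
\text{subject to} & h(x(t),t)=0,\quad g(x(t),t)\le0\quad\text{a.e. }t\in[0,T],\\
& x\in L^\infty([0,T];\R^n),
\end{array}\eqno{\text{(CTP)}}
$$
where $h$ and $g$ take values in $\R^p$ and $\R^m$. Its feasible set is $\Omega$, and its Lagrangian is $L(x,u,v,t)=\phi(x,t)+u\cdot h(x,t)+v\cdot g(x,t)$. Euclidean and operator norms are written $|\cdot|$. Given $\bar x\in\Omega$, let $B_r(t)$ be the open ball of radius $r$ about $\bar x(t)$. The basic assumptions of \cite{MMO2} amount to the following, for some $r>0$.
\begin{itemize}
\item[(H1)] $\phi$ is measurable in $t$ and $C^1$ in $x$, $\phi(\bar x(\cdot),\cdot)$ is integrable, and $|\nabla_x\phi(\cdot,t)|$ is bounded on $B_r(t)$ by an integrable function of $t$.
\item[(H2)] The same holds for each component of $(h,g)$.
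\end{itemize}
We call $\bar x$ a \emph{KKT solution} if there are $u,v\in L^\infty$ such that, almost everywhere,
\begin{equation}\label{KKT}
\nabla_xL(\bar x(t),u(t),v(t),t)=0,\qquad v_j(t)\ge0,\qquad v_j(t)g_j(\bar x(t),t)=0\quad\forall j.
\end{equation}
We say that $x^k\to\bar x$ \emph{in the tube} if, for almost every $t$, we have $x^k(t)\in B_r(t)$ for all $k$ and $x^k(t)\to\bar x(t)$.

\begin{definition}
Let $\mathcal T\subset L^\infty([0,T];\R^n)$. We call $\bar x\in\Omega$ a \emph{$\mathcal T$-AKKT solution} if there are $(x^k,u^k,v^k)\in L^\infty$ such that $x^k\to\bar x$ in the tube, $v^k\ge0$, $v_j^k(t)\max\{-g_j(x^k(t),t),0\}\to0$ almost everywhere for each $j$, and
\begin{equation}\label{test}
\int_0^T\nabla_xL(x^k(t),u^k(t),v^k(t),t)\cdot\gamma(t)\dif t\to0\qquad\forall\gamma\in\mathcal T.
\end{equation}
The choice $\mathcal T=L^\infty$ gives the pw-AKKT solutions of \cite{MMO2}.
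\end{definition}

\begin{remark}\label{UI}
For $\mathcal T=L^\infty$, the Lagrangian gradients are uniformly integrable by the Dunford--Pettis theorem. By Egorov's theorem, \eqref{test} then remains true with $\gamma$ replaced by any uniformly bounded sequence $\gamma^k$ that converges almost everywhere.
\end{remark}

For $\eta>0$, the regularized problem is
$$
\text{minimize}\quad P_\eta(x)=P(x)+\frac\eta2\int_0^T|\dot x(t)|^2\dif t\quad\text{subject to}\quad x\in\Omega\cap H^1.\eqno{(\mathrm{CTP}_\eta)}
$$
As in \cite{MMO2}, local optimality refers to the $L^\infty$ norm.

\begin{definition}\label{etaKKT}
We call $x\in\Omega\cap W^{2,1}$ an \emph{$\eta$-KKT solution} if $\dot x(0)=\dot x(T)=0$ and there are $u,v\in L^\infty$ such that, almost everywhere,
\begin{equation}\label{EL}
\nabla_xL(x(t),u(t),v(t),t)=\eta\ddot x(t),\qquad v_j(t)\ge0,\qquad v_j(t)g_j(x(t),t)=0\quad\forall j.
\end{equation}
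\end{definition}

Suppose that $\eta_k\to0$ and that $\eta_k$-KKT solutions $x^k$ converge to $\bar x$ in the tube. Then $\bar x$ is a $C^2$-AKKT solution, because for $\gamma\in C^2$ the integral in \eqref{test} equals
$$
\eta_k\int_0^Tx^k\cdot\ddot\gamma\dif t-\eta_k\big[x^k\cdot\dot\gamma\big]_0^T .
$$

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)>0$ for $s>0$. The quotient $\omega(s)/s$ is nonincreasing. If \eqref{D} fails, this quotient is unbounded, so $s=o(\omega(s))$ as $s\to0$. For $f\in C^1(\R^2)$, put
$$
\|f\|_\omega=\sup|f|+\sup|\nabla f|+\sup_{y\ne y'}\frac{|\nabla f(y)-\nabla f(y')|}{\omega(|y-y'|)}.
$$
We use the Whitney--Glaeser extension theorem; see \cite{Glaeser} and \cite[Chapter VI]{Stein}.

\begin{theorem}\label{whitney}
Let $\Gamma\subset\R^2$ be compact. Suppose that $z:\Gamma\to\R$ and $\pi:\Gamma\to\R^2$ are bounded by $K$ and that, for $y,y'\in\Gamma$ and $s=|y-y'|$,
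$$
|\pi(y)-\pi(y')|\le K\omega(s),\qquad |z(y)-z(y')-\pi(y')\cdot(y-y')|\le Ks\,\omega(s).
$$
Then there is $f\in C^1(\R^2)\cap C^\infty(\R^2\setminus\Gamma)$ with $f=z$ and $\nabla f=\pi$ on $\Gamma$ and with $\|f\|_\omega\le CK$, where $C$ depends only on $\omega$.
\end{theorem}

\section{Limits that are not KKT solutions}\label{counter}

We first show what is lost when the test functions are restricted and the sequences are arbitrary. The next proposition applies when $\mathcal T$ is $C^2$, a H\"older space or $BV$.

\begin{proposition}\label{flat}
Let $m=0$, let $h\in C^1(\R^n;\R^p)$ be independent of $t$, and let $\bar x\equiv x_0$, where $h(x_0)=0$ and $\nabla h(x_0)$ has rank $p$. Put $V=\ker\nabla h(x_0)$, and consider the objectives $\phi(x,t)=c\cdot x$ with $c\in\R^n$.
\begin{itemize}
\item[(a)] If $\bar x$ is a pw-AKKT solution, then it is a KKT solution.
\item[(b)] Suppose that $\mathcal T$ contains $C_c^\infty$ and lies in a countable union of compact subsets of $L^1$. Then ``$\bar x$ is $\mathcal T$-AKKT $\Rightarrow$ $\bar x$ is KKT'' holds for all $c$ if and only if $\nabla h(y)V=\{0\}$ whenever $|y-x_0|<r$.
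\end{itemize}
\end{proposition}

\begin{proof}
The KKT conditions say that $c\perp V$. For (a), let $\gamma^k(t)$ be the orthogonal projection of $c$ onto $\ker\nabla h(x^k(t))$. By the rank condition, $\gamma^k$ converges almost everywhere to the projection of $c$ onto $V$. Remark~\ref{UI} gives $\int|\gamma^k|^2\to0$, so that projection is zero.

For (b), suppose that $\nabla h(y)V=\{0\}$ on the ball. Testing with $\gamma(t)=\zeta(t)d$, where $d\in V$ and $\zeta\in C_c^\infty$ has integral one, gives $c\cdot d=0$.

Otherwise, there are $y$ in the ball and $\lambda,\mu\in\R^p$ such that
$$
c:=-\nabla h(y)^\top\lambda-\nabla h(x_0)^\top\mu\in V\setminus\{0\}.
$$
Let $(x^k,u^k)=(y,2^k\lambda)$ when the fractional part of $N_kt$ is less than $2^{-k}$, and $(x^k,u^k)=(x_0,\mu/(1-2^{-k}))$ otherwise. For any positive integers $N_k$, the Borel--Cantelli lemma gives $x^k\to\bar x$ in the tube. The Lagrangian gradient is a bounded periodic function of $N_kt$ with mean zero. For fixed $k$, its integral against $\gamma$ therefore tends to zero as $N_k\to\infty$, uniformly for $\gamma$ in a compact subset of $L^1$. Choose $N_k$ so that this integral has absolute value at most $1/k$ on the first $k$ compact sets covering $\mathcal T$. Then $\bar x$ is $\mathcal T$-AKKT but not KKT.
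\end{proof}

These sequences were designed freely. We now show that the same failure occurs for strict local minimizers of the regularized problems. We take $T=4$ and shift the time interval to $[-2,2]$. Put $c(t)=1$ for $|t|<1$ and $c(t)=-1$ otherwise. For $f\in C^1(\R^2)$, consider
$$
\begin{array}{ll}
\text{minimize} & \displaystyle\int_{-2}^2c(t)x_1(t)\dif t\\[2mm]
\text{subject to} & h(x)=x_3-f(x_1,x_2)=0,\qquad g(x)=x_1\le0 .
\end{array}\eqno{(\mathrm{E}_f)}
$$
The Jacobian $\Upsilon$ of $(h,g)$ satisfies $\det(\Upsilon\Upsilon^\top)=1+(\partial_2f)^2\ge1$ on all of $\R^3$.

\begin{theorem}\label{neg}
Let $\omega$ be a modulus that violates \eqref{D}, and let $\eta_k>0$ be any sequence tending to zero. Then there is $f\in C^1(\R^2)\cap C^\infty(\R^2\setminus\{0\})$ with $\|f\|_\omega\le1$ such that $(\mathrm E_f)$ has the following properties.
\begin{itemize}
\item[(a)] For each $k$, there is an $\eta_k$-KKT solution $x^k$ that is a strict local minimizer of the regularized problem.
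\item[(b)] The sequence $x^k$ converges in $C^1$ to the feasible solution $\bar x\equiv0$, and \eqref{test} holds for every $\gamma\in BV$.
\item[(c)] The limit $\bar x$ is neither a KKT solution nor a pw-AKKT solution.
\end{itemize}
\end{theorem}

Equation \eqref{EL} describes a particle moving on the graph of $f$. If the normal to the graph makes small fast loops along the path, the velocity turns at a rate equal to the area swept per unit time. This turning can balance the force $\nabla_x\phi$. The first lemma shows that, when \eqref{D} fails, loops of vanishing amplitude and controlled modulus can sweep a prescribed area. We identify $\R^2$ with $\mathbb C$, and a dot between vectors still denotes the real inner product.

\begin{lemma}\label{area}
Let $\omega$ violate \eqref{D}, and let $\chi_1,\chi_2\in C^\infty(\R)$ be real, even and zero outside $(-1,1)$. There are finite sums $Q_l(t)=\sum_j\alpha_je^{i2^jt}$, with real coefficients depending on $l$, such that
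$$
q_l=\chi_1\Re Q_l+i\chi_2\Im Q_l,\qquad A_l(t)=\frac12\int_0^t\Im(\overline{q_l}\,\dot q_l)\dif s
$$
satisfy $q_l\to0$ and $A_l(t)\to\int_0^t\chi_1\chi_2\dif s$ uniformly. Moreover, $|q_l(t)-q_l(s)|\le C\omega(|t-s|)$, where $C$ depends only on $\chi_1$ and $\chi_2$.
\end{lemma}

\begin{proof}
For $j\ge0$, let $m_j$ be the slope of the chord of $\omega$ over $[2^{-j-1},2^{-j}]$. Put $m_{-1}=0$ and $a_j=2^{-j}(m_j-m_{j-1})\ge0$. Comparing slopes shows that $\sum_ja_j\min\{1,2^js\}$ is the piecewise affine interpolant of $\omega$ at the points $2^{-j}$, continued as a constant for $s\ge1$. Hence
\begin{equation}\label{dyadic}
\sum_ja_j\min\{1,2^js\}\le\omega(s),\qquad 2^{k/2}\omega(2^{-k})=\sum_j2^{-|k-j|/2}\,2^{j/2}a_j .
\end{equation}
Since \eqref{D} fails, $\sum_k2^k\omega(2^{-k})^2=\infty$. Convolution with a summable sequence preserves $\ell^2$, so $\sum_j2^ja_j^2=\infty$.

We can therefore choose finitely many nonzero $\alpha_j\in[0,a_j]$, all with $j\ge l$, such that $\sum_j2^j\alpha_j^2=2$. By \eqref{dyadic}, $\epsilon_l:=\sum_j\alpha_j\le\omega(2^{-l})\to0$ and $|Q_l(t)-Q_l(s)|\le2\omega(|t-s|)$. Since $|Q_l|\le\epsilon_l\le\omega(1)$ and $\omega(1)\min\{1,s\}\le\omega(s)$, both assertions about $q_l$ follow. Finally,
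$$
\Im(\overline{q_l}\,\dot q_l)=\chi_1\chi_2\Big(2+\sum_{j\ne k}\alpha_j\alpha_k2^k\cos\big((2^k-2^j)t\big)\Big)+(\chi_1\dot\chi_2-\dot\chi_1\chi_2)\Re Q_l\,\Im Q_l .
$$
Integrate each oscillating term by parts and use $2^k\le2|2^k-2^j|$. This gives $|A_l(t)-\int_0^t\chi_1\chi_2|\le C\epsilon_l^2$.
\end{proof}

The next lemma produces one minimizer inside an arbitrarily small disc. Let $D_R$ be the open disc of radius $R$ about the origin.

\begin{lemma}\label{piece}
Let $\omega$ violate \eqref{D}, and let $\eta>0$ and $0<R\le1$. There is $f\in C_c^\infty(D_R)$, with $\|f\|_\omega$ as small as desired, such that $(\mathrm E_f)$ has an $\eta$-KKT solution $x$ that satisfies $|x|,|\dot x|<R/2$ and is a strict local minimizer of the regularized problem.
\end{lemma}

\begin{proof}
\emph{Step 1: a planar model.} Let $\chi(t)=\exp(-1/(1-t^2))$ for $|t|<1$ and $\chi(t)=0$ otherwise. For $\delta,\rho_0>0$, put $b=(\delta^2t^2+\chi^4)^{1/2}>0$ and define $\vartheta\in[0,\pi]$, $\rho$ and $A_0$ by
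$$
e^{i\vartheta}=\frac{\delta t+i\chi^2}{b},\qquad \rho(t)=\rho_0+\frac1\eta\int_0^t\cos\vartheta\dif s,\qquad A_0(t)=\vartheta(t)-\vartheta(0)+\int_0^t\frac{\sin\vartheta}{\eta\rho}\dif s .
$$
The function $\rho$ is even and increases on $[0,1]$. As $\delta\to0$, we have $\cos\vartheta\to0$ pointwise on $(-1,1)$. Also, $A_0(1)$ is strictly decreasing in $\rho_0$. We may thus fix $\delta$ and $\rho_0$ so that
$$
\rho(1)<\min\{R/10,\,1/\eta\},\qquad\cos A_0(1)\ne0 .
$$
The function $w_0=\rho e^{i\vartheta}$ satisfies
\begin{equation}\label{model}
\dot w_0-i\dot A_0w_0=1/\eta,\qquad w_0(0)=i\rho_0,\qquad w_0(\pm1)=\pm\rho(1),\qquad\Im w_0>0\ \text{ on }(-1,1).
\end{equation}
Moreover, $\dot A_0=\chi\chi_2$, where
$$
\chi_2=\frac{\delta(2t\dot\chi-\chi)}{b^2}+\frac{\chi}{\eta\rho b}
$$
is smooth, even, zero outside $(-1,1)$ and real analytic inside.

Let $\kappa\in(0,1]$, and apply Lemma~\ref{area} to $\chi$, $\chi_2$ and the modulus $\kappa\omega$. Write $q=q_l$ and $A=A_l$, with $l$ sufficiently large. The constants $C$ below depend only on $\omega$, $R$ and the model just fixed.

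\emph{Step 2: an exact trajectory.} For $|q|\le1$, define $E(q):\R^2\to\R^3$ and the slope $\pi(q)\in\R^2$ by
$$
E(q)w=\Big(w-\tfrac12(q\cdot w)q,\ -\sqrt{1-|q|^2/4}\;q\cdot w\Big),\qquad\pi(q)=-\frac{\sqrt{1-|q|^2/4}}{1-|q|^2/2}\,q .
$$
Direct multiplication shows that $E^\top E=I$, that the range of $E$ is the plane orthogonal to $(-\pi(q),1)$, and that, along $q(t)$,
\begin{equation}\label{frame}
E^\top\dot E\,w=\tfrac12(q\dot q^\top-\dot qq^\top)w=-i\dot Aw,\qquad F:=E^\top e_1=1-\tfrac12(\Re q)q .
\end{equation}
Here $e_1=(1,0,0)$. On $[-1,1]$, put
$$
w(t)=e^{iA(t)}\Big(i\beta+\frac1\eta\int_0^te^{-iA}F\dif s\Big).
$$
Since $\cos A(1)\to\cos A_0(1)\ne0$, there is a unique real $\beta$ with $\Im w(1)=0$. By \eqref{model}, the same formula with $(A,F,\beta)=(A_0,1,\rho_0)$ gives $w_0$. Hence $\beta\to\rho_0$ and $w\to w_0$ uniformly as $l\to\infty$. Since $q(-t)=\overline{q(t)}$ and $A$ is odd, we have $w(-t)=-\overline{w(t)}$. Thus $w(\pm1)=\pm\sigma$ with $0<\eta\sigma<1$.

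Define $x\in W^{2,\infty}$ by
$$
\dot x=E(q)w\ \text{ on }[-1,1],\qquad\dot x(t)=\pm\max\Big\{\sigma-\frac{|t|-1}{\eta},0\Big\}e_1\ \text{ for }\pm t\in[1,2],
$$
together with $x_1(2)=0$ and $x_2(0)=x_3(0)=0$. Then $\dot x(\pm2)=0$, $|\dot x|\le R/10$ and $|x|\le2R/5$. The symmetries of $q$ and $w$ show that $x_1$ is even. It vanishes for $|t|\ge1+\eta\sigma$ and is negative for $1\le|t|<1+\eta\sigma$. On $[-1,1]$, it converges uniformly to
$$
-\tfrac12\eta\rho(1)^2-\int_{|t|}^1\Re w_0\dif s<0 .
$$
So $x_1\le0$ everywhere.

By \eqref{frame}, $E^\top(\eta\ddot x-e_1)=\eta(\dot w-i\dot Aw)-F=0$ on $(-1,1)$. Put $u=\eta\ddot x_3$, and let $v$ be the indicator function of $\{|t|>1+\eta\sigma\}$. Then, almost everywhere on $[-2,2]$,
\begin{equation}\label{motion}
\eta\ddot x=c(t)e_1+u\,(-\pi(q),1)+ve_1 .
\end{equation}
Consequently, $x$ is an $\eta$-KKT solution of $(\mathrm E_f)$ as soon as $f=x_3$ and $\nabla f=\pi(q)$ along $(x_1,x_2)$.

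The multiplier $u$ is analytic on $(-1,1)$ and zero outside. It is not identically zero: otherwise $\dot x_2$ would be constant, whereas $\dot x_2(1)=0$ and $\dot x_2(0)\to\rho_0$. Hence $u\ne0$ almost everywhere on $(-1,1)$.

\emph{Step 3: a surface through the trajectory.} Let $(y,z):[-2,2]\to\R^2\times\R$ agree with $x$ on $[-1,1]$ and continue with constant velocity $\pm\sigma e_1$ for $\pm t\ge1$. Its image contains that of $x$, because $\eta\sigma^2/2<\sigma$. Also, $\Gamma=y([-2,2])\subset D_{R/2}$.

As $l\to\infty$, $\dot y$ converges uniformly to $w_0$, extended by constants outside $[-1,1]$. By \eqref{model}, a primitive of this limit consists of two horizontal segments joined by an arc of strictly increasing height. It is an injective $C^1$ immersion of a compact interval, and so it is bi-Lipschitz. Therefore, for large $l$,
$$
C^{-1}|t-s|\le|y(t)-y(s)|\le C|t-s| .
$$
Write $\pi_t=\pi(q(t))$. Then $|\pi_t-\pi_s|\le C\kappa\omega(|t-s|)$ and $\dot z=\pi_t\cdot\dot y$, so
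$$
\big|z(t)-z(s)-\pi_s\cdot(y(t)-y(s))\big|=\Big|\int_s^t(\pi_\tau-\pi_s)\cdot\dot y(\tau)\dif\tau\Big|\le C\kappa|t-s|\,\omega(|t-s|).
$$
Both $z$ and $\pi_t$ tend to zero uniformly as $l\to\infty$. Apply Theorem~\ref{whitney}, and multiply by a fixed cutoff in $C_c^\infty(D_R)$ that equals one on $D_{R/2}$. We obtain a function $\hat f$, compactly supported in $D_R$ and smooth off $\Gamma$, which has the required values and gradients on $\Gamma$ and satisfies $\|\hat f\|_\omega\le C\kappa$.

\emph{Step 4: strict local minimality.} The functions $q$, $\dot x_2$, $\dot x_3$ and $u$ vanish to infinite order at $t=\pm1$. Hence $\Gamma$ is a smooth embedded arc, and $z$, $\pi_t$ and $u$ define smooth functions on it. Prolong its straight ends slightly, and let $\nu$ be its unit normal. For $M\ge0$, define in a tubular neighborhood
$$
f_M\big(y(t)+\varrho\nu(t)\big)=z(t)+\varrho\,\pi_t\cdot\nu(t)-\tfrac12Mu(t)\varrho^2,\qquad h_M=x_3-f_M .
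$$
Each $f_M$ is smooth and has the required values and gradients on $\Gamma$. Regarding $\nu$ as a horizontal vector in $\R^3$, we have $\nabla^2h_M=\nabla^2h_0+Mu\,\nu\nu^\top$ along $x$. For $\xi\in H^1$, put
$$
\mathcal Q(\xi)=\int_{-2}^2\big(\eta|\dot\xi|^2+u\,\xi\cdot\nabla^2h_0(x)\xi\big)\dif t,\qquad
\mathcal B(\xi)=\int_{-2}^2\big(u^2(\nu\cdot\xi)^2+(\nabla h_0(x)\cdot\xi)^2\big)\dif t .
$$

Suppose that $\mathcal B(\xi)=0$. On $[-1,1]$, the vector $\xi$ is then orthogonal to $\nu$ and $\nabla h_0$, so $\xi=\alpha\dot x$ with a scalar $\alpha\in H^1$. Differentiating \eqref{motion} on $(-1,1)$ and multiplying by $\dot x$ gives $u\,\dot x\cdot\nabla^2h_0\dot x=\eta\,\dot x\cdot\dddot x$. There, the integrand of $\mathcal Q$ therefore equals
$$
\eta\dot\alpha^2|\dot x|^2+\frac{\dif}{\dif t}\big(\eta\alpha^2\dot x\cdot\ddot x\big).
$$
Since $\eta\dot x\cdot\ddot x=\dot x_1$ on $(-1,1)$, we obtain
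$$
\mathcal Q(\xi)=\eta\int_{-1}^1\dot\alpha^2|\dot x|^2\dif t+\sigma\big(\alpha(1)^2+\alpha(-1)^2\big)+\eta\int_{1<|t|<2}|\dot\xi|^2\dif t .
$$
This is positive unless $\xi=0$.

It follows that $\mathcal Q(\xi)+M\mathcal B(\xi)\ge M^{-1}\|\xi\|_{L^2}^2$ on $H^1$ for some $M\ge1$. Indeed, counterexamples for $M\to\infty$, normalized in $L^2$, would be bounded in $H^1$. A weak limit would satisfy $\|\xi\|_{L^2}=1$, $\mathcal B(\xi)=0$ and $\mathcal Q(\xi)\le0$, which is impossible. Fix such an $M$.

Suppose that $f=f_M$ near $\Gamma$, and let $x+\xi$ be feasible with $\|\xi\|_\infty$ small. Integration by parts and \eqref{motion} give
$$
P_\eta(x+\xi)-P_\eta(x)=\int_{-2}^2\Big(\frac\eta2|\dot\xi|^2-u\nabla h_M(x)\cdot\xi-v\xi_1\Big)\dif t .
$$
Feasibility gives $v\xi_1\le0$ and $\nabla h_M\cdot\xi=-\frac12\xi\cdot\nabla^2h_M\xi+O(|\xi|^3)$. In particular, $(\nabla h_0\cdot\xi)^2=O(|\xi|^4)$. Hence
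$$
P_\eta(x+\xi)-P_\eta(x)\ge\tfrac12\big(\mathcal Q(\xi)+M\mathcal B(\xi)\big)-O(\|\xi\|_\infty)\|\xi\|_{L^2}^2,
$$
and $x$ is a strict local minimizer.

\emph{Step 5: gluing.} It remains to replace $\hat f$ by $f_M$ near $\Gamma$ while keeping the bound $C\kappa$. The function $\psi=\hat f-f_M$ and its gradient vanish on $\Gamma$. Since $\nabla f_M$ is Lipschitz near $\Gamma$ and $s=o(\omega(s))$, there is a small $\varepsilon>0$ such that
$$
|\nabla\psi(y)-\nabla\psi(y')|\le C\kappa\omega(|y-y'|)
$$
whenever $y$ and $y'$ lie within $4\varepsilon$ of $\Gamma$ and of each other. Here $\varepsilon$ depends on $\kappa$, $l$ and $M$, but $C$ does not. On this neighborhood, $|\nabla\psi|\le C\kappa\omega(\varepsilon)$ and $|\psi|\le C\kappa\varepsilon\omega(\varepsilon)$.

Take a smooth $\zeta$ that equals one within distance $\varepsilon$ of $\Gamma$, vanishes beyond distance $3\varepsilon$, and satisfies $|\nabla^j\zeta|\le C\varepsilon^{-j}$ for $j\le2$. Then $|\nabla(\zeta\psi)|\le C\kappa\omega(\varepsilon)$. Over a distance $s\le\varepsilon$, this gradient changes by at most
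$$
C\kappa\big(\omega(s)+\omega(\varepsilon)s/\varepsilon\big)\le2C\kappa\omega(s).
$$
Thus $f=\hat f-\zeta\psi$ satisfies $\|f\|_\omega\le C\kappa$. It equals $f_M$ near $\Gamma$ and, for small $\varepsilon$, belongs to $C_c^\infty(D_R)$. Since $\kappa$ was arbitrary, the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{neg}]
For $k\ge1$, apply Lemma~\ref{piece} with $\eta=\eta_k$ and $R=2^{-k-2}$, requiring $\|f_k\|_\omega\le2^{-k}$. Translate $f_k$ and its trajectory by $2^{-k}$ in the $x_2$-direction. This changes neither the objective nor $g$. The translated discs are pairwise disjoint and accumulate only at the origin. Hence $f=\sum_kf_k$ has the stated regularity, $f(0)=0$ and $\nabla f(0)=0$. It agrees with $f_k$ near the $k$th trajectory $x^k$, which proves (a).

By construction, $x^k\to0$ in $C^1$. For $\gamma\in BV$, the integral in \eqref{test} equals $-\eta_k\int\dot x^k\cdot\dif\gamma$, which tends to zero. This proves (b).

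For (c), suppose that $(\tilde x^k,\tilde u^k,\tilde v^k)$ shows that $\bar x$ is pw-AKKT. Let $\gamma^k=(1,0,\partial_1f(\tilde x_1^k,\tilde x_2^k))$ on $(-1,1)$ and $\gamma^k=0$ elsewhere. Then $\nabla_xL\cdot\gamma^k=1+\tilde v^k\ge1$ on $(-1,1)$, contrary to Remark~\ref{UI}. Every KKT solution is pw-AKKT by means of a constant sequence, so $\bar x$ is not KKT either.
\end{proof}

\begin{remark}
By (c), the example is consistent with \cite{MMO2}. It shows that, with $C^1$ data and full rank, the test space $L^\infty$ cannot be replaced by $BV$, even for feasible, exactly complementary sequences that converge in $C^1$. Problem $(\mathrm E_f)$ is unbounded below, but this is immaterial. Adding $\max\{|x|^2-1,0\}^2$ to the integrand gives a problem with optimal solutions and preserves (a)--(c).
\end{remark}

\section{A sufficient criterion for KKT limits}\label{suff}

We now show that \eqref{D} excludes such examples. The constraints may depend on time. Let $Z=\{(x,t):h(x,t)=0,\ g(x,t)\le0\}$, and assume the following.
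\begin{itemize}
\item[(H3)] The functions $h$ and $g$ are $C^1$ on $\R^n\times[0,T]$, and the Mangasarian--Fromovitz condition holds at each point of $Z$. That is, $\nabla_xh$ has rank $p$, and some $d\in\ker\nabla_xh$ satisfies $\nabla_xg_j\cdot d<0$ for all active $j$.
\item[(H4)] On each bounded set, the Jacobian of $h$ with respect to $(x,t)$ has modulus of continuity $C\omega$ for some constant $C$.
\end{itemize}

The key estimate says that a vector confined to a moving subspace is determined, up to a small relative error, by its initial value and the tangential part of its derivative. The normal part, which contains the equality multiplier, does not enter.

\begin{lemma}\label{sew}
Let $K\ge1$ and $\ell>0$ satisfy $\ell+4K^3\int_0^\ell\omega(s)^2s^{-2}\dif s\le1$. Let $\sigma:[a,b]\to\R$ be continuous and strictly increasing, with $\sigma(b)-\sigma(a)\le\ell$. Let the square matrices $\Pi(t)$ satisfy
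$$
\Pi(t)^2=\Pi(t),\qquad|\Pi(t)|\le K,\qquad|\Pi(t)-\Pi(s)|\le K\omega(|\sigma(t)-\sigma(s)|).
$$
If $W$ is absolutely continuous and $\Pi W=W$, then
$$
\Big|W(b)-W(a)-\int_a^b\Pi\dot W\dif t\Big|\le\big(\ell+K^2\omega(\ell)\big)\Big(|W(a)|+\int_a^b|\Pi\dot W|\dif t\Big).
$$
\end{lemma}

\begin{proof}
Divide $[a,b]$ into $2^N$ intervals with equal increments of $\sigma$, and write $\Pi_i$ and $W_i$ for the values at the nodes $t_i$. For $i\le j$, put
$$
U_{ji}=\Pi_j\Pi_{j-1}\cdots\Pi_i,\qquad R_{ji}=U_{ji}-\Pi_j\Pi_i .
$$
For $0\le k\le N$, let $s_k=2^{k-N}\ell$, $\omega_k=K\omega(s_k)$ and $r_k=\max_{j-i\le2^k}|R_{ji}|$. Then $r_0=0$. For $i\le l\le j$, we have $U_{ji}=U_{jl}U_{li}$, $R_{jl}\Pi_l=R_{jl}$ and $\Pi_lR_{li}=R_{li}$. Therefore
\begin{align*}
R_{ji}={}&-(\Pi_j-\Pi_l)(I-\Pi_l)(\Pi_i-\Pi_l)+R_{jl}(I+\Pi_i-\Pi_l)\\
&+(I+\Pi_j-\Pi_l)R_{li}+R_{jl}R_{li}.
\end{align*}
Taking a middle index $l$ gives $r_{k+1}\le2K\omega_k^2+2(1+\omega_k)r_k+r_k^2$. Put $y_k=r_k/s_k$. As long as $y_k\le1$,
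$$
y_{k+1}-y_k\le\frac{K\omega_k^2}{s_k}+\omega_k+\frac{s_k}2\le s_k+\frac{2K\omega_k^2}{s_k}\le s_k+4K^3\int_{s_k}^{s_{k+1}}\frac{\omega(s)^2}{s^2}\dif s .
$$
The right-hand sides for $k<N$ sum to at most one. By induction, $y_N\le1$, so $r_N\le\ell$. Hence
\begin{equation}\label{prod}
|U_{ji}-\Pi_i|\le r_N+|(\Pi_j-\Pi_i)\Pi_i|\le\ell+K^2\omega(\ell).
\end{equation}

Let $\Delta_i=\Pi_i(W_i-W_{i-1})$, so that $W_i=\Pi_iW_{i-1}+\Delta_i$. With $j=2^N$, iteration gives $W_j=U_{j0}W_0+\sum_iU_{ji}\Delta_i$. By \eqref{prod},
$$
\Big|W(b)-W(a)-\sum_i\Delta_i\Big|\le\big(\ell+K^2\omega(\ell)\big)\Big(|W(a)|+\sum_i|\Delta_i|\Big).
$$
Finally, $\sum_i|\Delta_i-\int_{t_{i-1}}^{t_i}\Pi\dot W|\le K\omega(2^{-N}\ell)\int_a^b|\dot W|$, which tends to zero as $N\to\infty$.
\end{proof}

\begin{theorem}\label{pos}
Assume (H1) at $\bar x\in\Omega$, (H3), and (H4) with a modulus satisfying \eqref{D}. Let $\eta_k\to0$, and let $\eta_k$-KKT solutions $x^k$ converge to $\bar x$ in the tube. Then \eqref{KKT} holds with measurable multipliers that satisfy, for some constant $C$,
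$$
|(u(t),v(t))|\le C|\nabla_x\phi(\bar x(t),t)|\quad\text{a.e. }t\in[0,T].
$$
In particular, they are integrable, and $\bar x$ is a KKT solution if $\nabla_x\phi(\bar x(\cdot),\cdot)\in L^\infty$.
\end{theorem}

\begin{proof}
Put $F^k=\nabla_x\phi(x^k(\cdot),\cdot)$ and $F=\nabla_x\phi(\bar x(\cdot),\cdot)$. By dominated convergence, $(x^k,F^k)\to(\bar x,F)$ in $L^1$. Let $t_0\in(0,T)$ be a Lebesgue point of $(\bar x,F)$, with value $(x_0,F_0)$ and $(x_0,t_0)\in Z$. We suppose that \eqref{KKT} has no solution $(u,v)$ at $t_0$ and derive a contradiction.

\emph{Step 1: local geometry.} Farkas' lemma gives a direction in the linearized cone whose product with $F_0$ is negative. Add a small multiple of the direction in (H3), change the sign and rescale. This gives $d\in\ker\nabla_xh(x_0,t_0)$ with $F_0\cdot d\ge2$ and $\nabla_xg_j(x_0,t_0)\cdot d\ge2$ for the active indices $j$. With $H=\nabla_xh$, define
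$$
\Theta=I-H^\top(HH^\top)^{-1}H,\qquad\nu=-H^\top(HH^\top)^{-1}\partial_th,\qquad\Pi=\begin{pmatrix}\Theta&\nu\\0&1\end{pmatrix}.
$$
If $p=0$, take $\Theta=I$ and $\nu=0$. Choose a compact neighborhood $U$ of $(x_0,t_0)$ on which $H$ has rank $p$, the constraints inactive at $(x_0,t_0)$ remain negative, and
$$
d\cdot\Theta F_0\ge1,\qquad d\cdot\Theta\nabla_xg_j\ge1\quad\text{for $j$ active at }(x_0,t_0).
$$
Since $\Theta\nu=0$, we have $\Pi^2=\Pi$. By (H4), there is $K\ge1$ such that $\Pi$ is bounded by $K$ and has modulus $K\omega$ on $U$. Along a feasible $C^1$ arc in $U$, the identity $H\dot x+\partial_th=0$ gives
\begin{equation}\label{tangent}
\dot x=\Theta\dot x+\nu,\qquad\text{that is,}\qquad\Pi W=W\ \text{ for }W=(\dot x,1).
\end{equation}
The constants $C$ below are independent of the small parameter $\varepsilon>0$ and of $k$.

\emph{Step 2: choice of an arc.} Use first the Lebesgue point property and then the convergence in $L^1$ to choose $\tau\in(0,\varepsilon)$ and $k$ such that, with $x=x^k$ and $\eta=\eta_k$,
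$$
\eta\le\varepsilon\tau^2,\qquad\int_{t_0}^{t_0+2\tau}e\dif t<\varepsilon\tau,\qquad\text{where }e=|F^k-F_0|+\frac{|x-x_0|}{\varepsilon}.
$$
Let $a$ maximize $t\mapsto\int_{t_0}^t(e-\varepsilon)$ on $[t_0,t_0+2\tau]$. The maximum is nonnegative, so $a<t_0+\tau$. Moreover,
\begin{equation}\label{sun}
\int_a^te\dif s\le\varepsilon(t-a)\qquad\text{for }a\le t\le t_0+2\tau .
\end{equation}
Letting $t\downarrow a$ gives $|x(a)-x_0|\le\varepsilon^2$. Let $b$ be the largest time in $(a,t_0+2\tau]$ with $\int_a^b|\dot x|\le\varepsilon$, and put $D=b-a$. For small $\varepsilon$, the arc $(x(t),t)$, $t\in[a,b]$, lies in $U$.

\emph{Step 3: elimination of the equality multiplier.} On $[a,b]$, put
$$
G=\Theta\ddot x=\frac1\eta\,\Theta\Big(F^k+\sum_jv_j^k\nabla_xg_j\Big),\qquad\mu=\frac1\eta\Big(1+\sum_jv_j^k\Big),
$$
$$
Y(t)=\dot x(a)+\int_a^tG\dif s,\qquad S=1+|\dot x(a)|+\int_a^b\mu\dif t .
$$
Then $D/\eta\le S$, and \eqref{sun} gives $\int_a^be/\eta\le\varepsilon S$. By Step 1,
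\begin{equation}\label{push}
\int_a^b|G|\dif t\le CS,\qquad\int_a^b\mu\dif t\le d\cdot\big(Y(b)-Y(a)\big)+C\varepsilon S .
\end{equation}
Apply Lemma~\ref{sew} on each interval $[a,t]$, with $W=(\dot x,1)$, $\sigma(t)=t+\int_a^t|\dot x|$ and $\ell=3\varepsilon$. Condition \eqref{D} permits this for small $\varepsilon$, and $\Pi\dot W=(G,0)$. With $\delta=\sqrt\varepsilon+\omega(3\varepsilon)\le1$, we obtain
\begin{equation}\label{close}
|\dot x-Y|\le C\delta S,\qquad|\dot x|+|Y|\le CS\qquad\text{on }[a,b].
\end{equation}
We also have
\begin{equation}\label{large}
\varepsilon\le CDS,\qquad1\le C\varepsilon S .
\end{equation}
If $\int_a^b|\dot x|=\varepsilon$, the first inequality follows from \eqref{close}. Otherwise $b=t_0+2\tau$, so $D\ge\tau$ and $DS\ge D^2/\eta\ge1/\varepsilon$. The second inequality follows from $S^2\ge DS/\eta\ge1/(C\tau^2)$.

\emph{Step 4: the mean speed is small compared with $S$.} Let $\lambda=\sqrt\varepsilon D$. For $t\in[a,b-\lambda]$,
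$$
\lambda Y(t)=x(t+\lambda)-x(t)+\int_t^{t+\lambda}\big(Y(t)-Y(s)\big)\dif s+\int_t^{t+\lambda}\big(Y(s)-\dot x(s)\big)\dif s .
$$
By \eqref{sun}, $\int_a^b|x-x_0|\le\varepsilon^2D$. Integrating in $t$ and using \eqref{push} and \eqref{close}, we get
$$
\lambda\int_a^{b-\lambda}|Y|\dif t\le2\varepsilon^2D+C\lambda^2S+C\lambda\delta DS .
$$
By \eqref{large}, $\varepsilon^2D/\lambda=\varepsilon^{3/2}\le C\sqrt\varepsilon DS$. The interval $[b-\lambda,b]$ contributes at most $C\lambda S$ to $\int|Y|$. Together with \eqref{close}, this yields
\begin{equation}\label{mean}
\int_a^b\big(|Y|+|\dot x|\big)\dif t\le C\delta DS .
\end{equation}

\emph{Step 5: the maximal speed is small compared with $S$.} For almost every $t$ with $v_j^k(t)>0$, the nonpositive $C^1$ function $g_j(x(\cdot),\cdot)$ vanishes at $t$, and hence so does its derivative. By \eqref{tangent}, at such times
$$
|\Theta\dot x\cdot\nabla_xg_j|=|\partial_tg_j+\nu\cdot\nabla_xg_j|\le C .
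$$
Since $\Theta$ is an orthogonal projection, \eqref{close}--\eqref{mean} give
$$
\int_a^b|\dot x\cdot G|\dif t\le\frac1\eta\int_a^b|\dot x|\big(|F_0|+e\big)\dif t+C\int_a^b\mu\dif t\le C\delta S^2+C\varepsilon S^2+CS\le C\delta S^2 .
$$
Also, $\int_a^b|(Y-\dot x)\cdot G|\le C\delta S^2$. The derivative of $|Y|^2$ is $2Y\cdot G$, so $|Y|^2$ oscillates by at most $C\delta S^2$ on $[a,b]$. By \eqref{mean}, $\min|Y|\le C\delta S$. Hence $\max|Y|\le C\sqrt\delta\,S$. Now \eqref{push} and \eqref{large} give
$$
S=1+|Y(a)|+\int_a^b\mu\dif t\le C\sqrt\delta\,S,
$$
which is false for small $\varepsilon$.

\emph{Step 6: the multipliers.} We have shown that \eqref{KKT} is solvable for almost every $t$. It is a system of linear equations and inequalities with measurable coefficients, so it has a measurable solution \cite[Chapter 14]{RW}. The set of $(x,t,u,v)$ with $(x,t)\in Z$, $|x|\le\|\bar x\|_\infty$, $|(u,v)|=1$, $v\ge0$ and $v_jg_j(x,t)=0$ for all $j$ is compact. By (H3), the continuous function $|\nabla_xh^\top u+\nabla_xg^\top v|$ has no zero on this set. Its positive lower bound gives the stated estimate.
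\end{proof}

The problems $(\mathrm E_f)$ of Theorem~\ref{neg} satisfy (H1)--(H4). The two theorems therefore combine as follows.

\begin{corollary}
For a modulus $\omega$, the following statements are equivalent.
\begin{itemize}
\item[(a)] Condition \eqref{D} holds.
\item[(b)] For every problem (CTP) and every $\bar x\in\Omega$ satisfying (H1)--(H4) with $\nabla_x\phi(\bar x(\cdot),\cdot)\in L^\infty$, if $\bar x$ is the limit in the tube of $\eta_k$-KKT solutions with $\eta_k\to0$, then $\bar x$ is a KKT solution.
\end{itemize}
For $\omega(s)=s^\alpha$ with $0<\alpha\le1$, they hold exactly when $\alpha>1/2$. If $\omega(s)=s^{1/2}|\log s|^{-\beta}$ near zero, they hold exactly when $\beta>1/2$.
\end{corollary}

\begin{remark}
Theorem~\ref{pos} requires no modulus for the derivatives of $\phi$ or $g$. In particular, (H4) is vacuous when there are only inequality constraints. The theorem concerns solutions in the sense of Definition~\ref{etaKKT}. We do not claim that every local minimizer of $(\mathrm{CTP}_\eta)$ has that regularity when the constraints have only one derivative.
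\end{remark}

\section{Conclusion}

The passage from asymptotic to exact KKT conditions in continuous time depends on the test functions. For arbitrary sequences, smooth test functions fail already for a curved equality constraint. For KKT solutions of the $H^1$-regularized problems, with jointly $C^1$ constraints satisfying the Mangasarian--Fromovitz condition, the passage holds throughout the class defined by a modulus $\omega$ exactly when \eqref{D} holds. Below this threshold, it can fail despite full rank, strict local minimality and convergence in $C^1$.

Two questions remain open. The first is to find the weakest constraint qualification that can replace the one in (H3) when the data are smooth. The second is whether the same threshold governs schemes that combine the regularization with an augmented Lagrangian, whose iterates need not be feasible.

\begin{thebibliography}{99}
\bibitem{AHM} R. Andreani, G. Haeser and J. M. Mart\'inez, On sequential optimality conditions for smooth constrained optimization, \emph{Optimization} 60 (2011), 627--641.
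\bibitem{AMRS} R. Andreani, J. M. Mart\'inez, A. Ramos and P. J. S. Silva, A cone-continuity constraint qualification and algorithmic consequences, \emph{SIAM J. Optim.} 26 (2016), 96--110.
\bibitem{Bellman} R. Bellman, Bottleneck problems and dynamic programming, \emph{Proc. Natl. Acad. Sci. USA} 39 (1953), 947--951.
\bibitem{BKMW} E. B\"orgens, C. Kanzow, P. Mehlitz and G. Wachsmuth, New constraint qualifications for optimization problems in Banach spaces based on asymptotic KKT conditions, \emph{SIAM J. Optim.} 30 (2020), 2956--2982.
\bibitem{Borisov} Yu. F. Borisov, The parallel translation on a smooth surface, I--IV, \emph{Vestnik Leningrad. Univ.} 13--14 (1958--1959).
\bibitem{DI} C. De Lellis and D. Inauen, $C^{1,\alpha}$ isometric embeddings of polar caps, \emph{Adv. Math.} 363 (2020); arXiv:1809.04161.
\bibitem{MO} M. R. C. do Monte and V. A. de Oliveira, A full rank condition for continuous-time optimization problems with equality and inequality constraints, \emph{TEMA} 20 (2019), 15--35.
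\bibitem{MMO1} M. R. C. do Monte, R. B. Moreira and V. A. de Oliveira, Asymptotic KKT conditions for continuous-time nonlinear programming, arXiv:2605.12751 (2026).
\bibitem{FPM} D. Feyel, A. de La Pradelle and G. Mokobodzki, A non-commutative sewing lemma, \emph{Electron. Commun. Probab.} 13 (2008), 24--34.
\bibitem{Glaeser} G. Glaeser, \'Etude de quelques alg\`ebres tayloriennes, \emph{J. Analyse Math.} 6 (1958), 1--124.
\bibitem{MW} P. Mehlitz and G. Wachsmuth, The limiting normal cone to pointwise defined sets in Lebesgue spaces, \emph{Set-Valued Var. Anal.} 26 (2018), 449--467.
\bibitem{MO26} R. B. Moreira and V. A. de Oliveira, A new constraint qualification for mixed constrained optimal control, arXiv:2605.16021 (2026).
\bibitem{MMO2} R. B. Moreira, M. R. C. do Monte and V. A. de Oliveira, A new constraint qualification for continuous-time nonlinear programming based on asymptotic KKT conditions, arXiv:2605.29898 (2026).
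\bibitem{RW} R. T. Rockafellar and R. J.-B. Wets, \emph{Variational Analysis}, Springer, 1998.
\bibitem{Stein} E. M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.
\bibitem{SL} H. J. Sussmann and W. Liu, Limits of highly oscillatory controls and the approximation of general paths by admissible trajectories, in \emph{Proc. 30th IEEE Conference on Decision and Control}, 1991, 437--442.
\bibitem{Young} L. C. Young, An inequality of the H\"older type, connected with Stieltjes integration, \emph{Acta Math.} 67 (1936), 251--282.
\end{thebibliography}

\end{document}
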